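# Capacitated Max k-Uncut, Quadratic Knapsack and Densest k-Subgraph Have the Same Approximation Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the capacitated Max $k$-Uncut problem. An $n$-vertex graph with nonnegative edge weights must be split into $k$ parts of prescribed sizes, keeping as much weight as possible inside the parts. For every fixed $\epsilon>0$, we turn any $\alpha(n)$-approximation algorithm for Densest $k$-Subgraph into a randomized $\Omega(\alpha(n^{1+\epsilon}))$-approximation algorithm for this problem. The same holds for Quadratic Knapsack and Quadratic Multiple Knapsack with nonnegative profits. All three problems contain Densest $k$-Subgraph, so the best exponent of $n$ that randomized polynomial-time algorithms can approach is the same for all four. In particular, we obtain the ratio $\Omega(n^{-1/4-\epsilon})$. The best earlier ratios in terms of $n$ that we know of are $\Omega(n^{-1/2})$ for capacitated Max $k$-Uncut and $\Omega(n^{-2/5-\epsilon})$ for Quadratic Knapsack. We also reduce Densest $k$-Subgraph to the case of equal-sized parts, in randomized polynomial time and with a constant loss.

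## 1 Introduction

In this paper, we investigate graph partitions that keep many edges uncut. Zhang, Wu, Xu and Zhang [17] introduced Max $k$-Uncut, in which only the number of parts is prescribed. They proved that, up to a factor of 2, it is as easy and as hard to approximate as Densest $k$-Subgraph. The reason is that one large part and $k-1$ singletons always retain half of the optimum.

This solution is not available when the parts stand for machines, rooms or teams with given capacities. One then has the following problem of Choudhury, Gaur and Krishnamurti [2].

**Definition 1. The Capacitated Max $k$-Uncut Problem**

(Instance). *An $n$-vertex graph $G=(V,E)$ with nonnegative edge weights $w$, and positive integers $s_1,\dots,s_k$ with sum $n$.*

(Goal). *Partition $V$ into sets $V_1,\dots,V_k$ with $|V_i|=s_i$, maximizing the total weight of the edges inside the parts.*

The case $s_1=\dots=s_k$ is *balanced* Max $k$-Uncut. The number $k$ is always part of the input.

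Now many dense subgraphs must be found at once, and they compete for vertices. Putting prices on the vertices resolves the competition, but it leads to dense subgraph problems with vertex costs.

**Definition 2. The Quadratic Multiple Knapsack Problem** [8]

(Instance). *An $n$-vertex graph with nonnegative edge weights $w$ and nonnegative vertex costs $c$, and capacities $s_1,\dots,s_k\ge0$.*

(Goal). *Find disjoint vertex sets $V_1,\dots,V_k$, where $V_i$ costs at most $s_i$, maximizing the total weight of the edges inside the sets.*

The case $k=1$ is the classic Quadratic Knapsack problem [6]. A nonnegative profit on a vertex can be represented by an edge to a new vertex of cost zero. Capacitated Max $k$-Uncut is the case of unit costs and $\sum_i s_i=n$, since unused vertices can fill the empty places.

**Notations and Terms.** We write $w(S)$ for the weight of the edges inside $S$, and $c(S)$ for the cost of $S$. We put $w(A,B)=\sum_{u\in A,v\in B}w_{uv}$, where non-edges have weight zero.

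Algorithms run in polynomial time and may be randomized. An $\alpha(n)$-approximation algorithm always returns a feasible solution, whose value is at least $\alpha(n)\cdot\mathrm{OPT}$ with probability at least $1/2$. Repetition makes the failure probability exponentially small, so we treat subroutine calls as successful. Ratios are nonincreasing, polynomial-time computable functions with values in $(0,1]$, and real arguments are rounded down. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on parameters declared fixed. We assume $\mathrm{OPT}>0$.

To *guess* a quantity is to try polynomially many candidates and keep the best feasible output. A sum of polynomially many nonnegative input numbers can be guessed within a factor of 2, starting from its largest term. A run in which some step cannot be carried out is abandoned.

### 1.1 Related Work

Choudhury et al. [2] obtained the ratio $1/(d(k-1)+1)$ for capacitated Max $k$-Uncut by local search, where $d=\max_i s_i/\min_i s_i$. For three equal parts, Wu et al. [16] obtained $0.3456$. The problem is also a special case of Maximum Quadratic Assignment. The algorithm of Makarychev, Manokaran and Sviridenko [11], which improves on [13], therefore gives the ratio $\Omega(n^{-1/2})$.

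For Densest $k$-Subgraph, Bhaskara et al. [1] achieve $\Omega(n^{-1/4-\epsilon})$ for every fixed $\epsilon>0$. Edge weights cost only a logarithmic factor [4], so the same bound holds for weighted graphs. Using this algorithm, Taylor [15] obtained $\Omega(n^{-2/5-\epsilon})$ for Quadratic Knapsack.

The closest work is that of Chuzhoy, Dalirrooyfard, Grinberg and Tan [3], who study balanced Max $k$-Uncut under the name Dense $k$-Coloring. From a ratio $\alpha(n)$ for Densest $k$-Subgraph they derive the ratio $\Omega(\alpha(n^2)/\mathrm{polylog}\,n)$. They use a configuration linear program whose separation problem is a bipartite dense subgraph problem. Because the instance size is squared, combining their reduction with [1] does not beat $n^{-1/2}$. They also give a reduction in the other direction, which overlays random copies of the input graph and takes quasi-polynomial time. We build on both of their constructions.

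### 1.2 Our Results

All our results are measured against the following problem.

**Definition 3. The Densest $k$-Subgraph Problem**

(Instance). *An $n$-vertex graph with nonnegative edge weights $w$, and an integer $r\le n$. (We reserve the letter $k$ for the number of parts.)*

(Goal). *Find a set $S$ of $r$ vertices maximizing $w(S)$.*

Our main result is a reduction that loses a constant factor and almost preserves the number of vertices. **If Densest $k$-Subgraph has an $\alpha(n)$-approximation algorithm, then for every fixed $\epsilon>0$, Quadratic Multiple Knapsack has a randomized $\Omega(\alpha(n^{1+\epsilon}))$-approximation algorithm** (Theorem 2). Hence capacitated Max $k$-Uncut and Quadratic Knapsack can be approximated within $\Omega(n^{-1/4-\epsilon})$ (Corollary 1). The exponent $1/4$ can be lowered for either problem if and only if it can be lowered for Densest $k$-Subgraph (Corollary 2).

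The difficulty lies in solutions with a few expensive vertices and many cheap ones. The usual way to remove costs is to replace each vertex by a number of copies proportional to its cost, and this can square the size of the graph. Instead, we *sample* the cheap vertices. A solution has few expensive vertices, so there are few ways to choose them, and one small sample can evaluate all the choices.

There is one obstacle. The Densest $k$-Subgraph algorithm may return a solution whose weight sits on a handful of sampled vertices, and such a solution says nothing about the full graph. We therefore combine many of its answers into one whose weight is spread out.

Our second result shows that equal sizes do not remove the hardness. A $\beta(n)$-approximation algorithm for balanced Max $k$-Uncut gives a randomized $\Omega(\beta(n^{2+\epsilon}))$-approximation algorithm for Densest $k$-Subgraph (Theorem 3). The balanced problem therefore inherits almost-polynomial hardness under the randomized Exponential Time Hypothesis (Corollary 3).

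## 2 Approximation Algorithms

Fix $\epsilon\in(0,1]$ and an algorithm for Densest $k$-Subgraph with ratio $\alpha(\cdot)$. We may assume $\alpha(N)\ge N^{-2}$, since a heaviest edge achieves this. Put
$$Q=\lceil n^{\epsilon/14}\rceil,\qquad M=Q^2,\qquad \alpha=\alpha(n^{1+\epsilon}).$$
Instances with boundedly many vertices can be solved by enumeration, so we assume that $n$ is large. In particular, $4nM^6\le n^{1+\epsilon}$.

### 2.1 Vertices of Comparable Costs

In this subsection and the next, the graph is bipartite, with sides $X$ and $Y$ of at most $n$ vertices each. A *pair* $(A,B)$ has $A\subseteq X$ and $B\subseteq Y$. Its cost is $c(A)+c(B)$ and its weight is $w(A,B)$.

We begin with the standard copying argument (compare [3,15]).

**Lemma 1.** *Suppose that all costs are at most 1 and lie in $[\tau,M^6\tau]$ for some $\tau>0$. If some pair of cost at most 3 has weight $W$, then we can find a pair of cost at most 8 and weight at least $\alpha W$.*

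*Proof.* Replace each vertex $v$ by $m_v=\lceil c_v/\tau\rceil\le 2c_v/\tau$ copies. Join each copy of $u$ to each copy of $v$ by an edge of weight $w_{uv}/(m_um_v)$. The new graph has $N\le 4nM^6\le n^{1+\epsilon}$ vertices. The given pair has at most $6/\tau$ copies in total, and they span weight $W$.

Run the Densest $k$-Subgraph algorithm with $r=\min\{N,\lfloor6/\tau\rfloor\}$. Let $x_v$ be the fraction of the copies of $v$ that it selects. Then
$$\sum_{u\in X,\,v\in Y}w_{uv}x_ux_v\ge\alpha W,\qquad \sum_v c_vx_v\le\tau r\le6.$$

With $x$ fixed on $Y$, the objective is linear on $X$. Solve this fractional knapsack problem greedily, within the cost now spent on $X$. At most one variable is fractional, and we round it up. Then do the same on $Y$. The objective never decreases, and the cost grows by at most 2. □

### 2.2 A Sampling Algorithm

A bipartite instance is *uniform*, with given parameters $U>0$ and $1\le a\le b$, if all costs are at most 1 and the following hold.

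- **(U1)** Costs on $X$ lie in $[\frac1{Ma},\frac Ma]$, and costs on $Y$ lie in $[\frac1{Mb},\frac Mb]$.
- **(U2)** There is a pair $(A^*,B^*)$, unknown to the algorithm, with $c(A^*)\le1$, $c(B^*)\le1$, $w(A^*,B^*)\ge U$, and $w(A^*,v)\le MU/b$ for all $v\in B^*$.

The ratio $b/a$ is not restricted, so Lemma 1 need not apply. We use the parameters
$$h=\frac{\alpha UM^2}{b},\quad \pi=\frac{M^4a}{b},\quad J=\frac{M^3a}{8},\quad L=\Big\lceil\frac7\epsilon\Big\rceil+3,\quad \Gamma=\frac{\alpha U}{16L},\quad \lambda=\frac{\Gamma}{1000}.$$
An edge is *heavy* if its weight exceeds $h$.

We also use Sviridenko's theorem [14]: a nonnegative monotone submodular function can be maximized under one knapsack constraint within a factor $1-1/e$ in polynomial time.

**Algorithm 2.1.** (Algorithm $\mathcal S$ for uniform instances)

1. If $b\le M^4a$, return the pair given by Lemma 1.
2. By rounding up a fractional knapsack solution, find $A\subseteq X$ with $c(A)\le2$ that meets at least as many heavy edges as any subset of $X$ of cost at most 1. If it meets at least $b/(2M)$ heavy edges, return $A$ together with the endpoints in $Y$ of $\lceil b/(2M)\rceil$ of them. Otherwise delete all heavy edges.
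3. Form $Y'$ by taking each vertex of $Y$ independently with probability $\pi$. For $v\in Y'$ put $c'_v=c_v/\pi$ and $w'_{uv}=w_{uv}/\pi$. Costs on $X$ are unchanged. Put $h'=h/\pi$ and $D=\emptyset$.
4. For $t=1,2,\dots$, as long as $|D|<J$:
   - Apply Lemma 1 to the sides $X$ and $Y'\setminus D$, with the new costs and weights. Let $(A_t,C_t)$ be the result.
   - For $v\in C_t$ put $g(v)=\min\{\alpha U/8,\ w'(A_t,v)\}$. Group the vertices with $g(v)\ge\alpha U/(16n)$ by the value of $\lfloor\log_M g(v)\rfloor$.
   - Let $B_t$ be a group with the largest sum of $g$, and add it to $D$.
5. Apply Sviridenko's algorithm to $f(A)=\sum_{v\in D}\min\{h',w'(A,v)\}$, subject to $A\subseteq X$ and $c(A)\le1$. Let $A$ be the result.
6. Let $Y^+=\{v\in Y: w(A,v)>\lambda c_v\}$. If $c(Y^+)\le1$, return $(A,Y^+)$. Otherwise return $(A,B)$ for some $B\subseteq Y^+$ with $1\le c(B)\le2$.

The function $f$ is monotone and submodular, being a sum of truncated linear functions with nonnegative coefficients. Note that step 6 chooses from all of $Y$.

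**Lemma 2.** *On a uniform instance, with probability $1-o(1)$, Algorithm $\mathcal S$ returns a pair of cost at most 8 and weight at least $\lambda=\Omega(\alpha U)$.*

*Proof.* **Steps 1 and 2.** If $b\le M^4a$, all costs lie in $[\frac1{M^5a},\frac Ma]$, and Lemma 1 gives weight at least $\alpha U$. So assume $b>M^4a$, which means $\pi<1$.

If step 2 returns a pair, it uses at most $b/M$ vertices of $Y$. The pair then costs at most 3 and weighs at least $hb/(2M)\ge\alpha U$.

Otherwise, fewer than $b/(2M)$ vertices of $B^*$ have a heavy edge to $A^*$. By (U2), deleting the heavy edges removes at most $U/2$ from $w(A^*,B^*)$. From now on $w$ denotes the remaining weights. Thus every edge weighs at most $h$, and $w(A^*,B^*)\ge U/2$.

**The sample contains a good pair.** Let $B'=B^*\cap Y'$. The rescaling gives
$$\frac1{M^5a}\le c'_v\le\frac1{M^3a}\ \ (v\in Y'),\qquad w'(A^*,v)\le\frac U{M^3a}\ \ (v\in B'),\qquad h'=\frac{\alpha U}{M^2a}.\tag{1}$$
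The variable $c'(B')$ has mean at most 1 and variance at most $M^{-3}$. The variable $w'(A^*,B')$ has mean $\mu\ge U/2$ and variance at most $\mu U/M^3$. By Chebyshev's inequality, with probability at least $1-9/M^3$,
$$c'(B')\le2\qquad\text{and}\qquad w'(A^*,B')\ge U/4.\tag{2}$$

**The sample does not overrate any set.** For $A\subseteq X$ and $v\in Y$ define
$$\varphi_A(v)=\max\bigl\{0,\ \min\{h,w(A,v)\}-\lambda c_v\bigr\}\in[0,h].$$
These numbers do not depend on the sample. We claim that with probability $1-o(1)$, every $A\subseteq X$ with $c(A)\le1$ satisfies
$$\sum_{v\in Y'}\varphi_A(v)\ge9\pi\lambda\quad\Longrightarrow\quad\sum_{v\in Y}\varphi_A(v)\ge\lambda.\tag{3}$$

We use the Chernoff bound $\Pr[Z\ge R]\le2^{-R}$, valid for a sum $Z$ of independent $[0,1]$-valued variables and $R\ge6\,\mathrm E[Z]$. Fix a set $A$ for which the conclusion of (3) fails. The sum over $Y'$ then has mean less than $\pi\lambda$. So the premise of (3) holds with probability at most $2^{-9\pi\lambda/h}$, and
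$$\frac{\pi\lambda}h=\frac{\lambda}{h'}=\frac{M^2a}{16000L}.$$
By (U1), a subset of $X$ of cost at most 1 has at most $Ma$ vertices. There are at most $(n+1)^{Ma}$ such sets. Since $M/\log n\to\infty$, the union bound proves the claim.

We now assume (2) and (3). It remains to show that the set found in step 5 satisfies the premise of (3).

**Step 4.** Each round begins with $|D|<J$. By (1) and (2), the pair $(A^*,B'\setminus D)$ has new cost at most 3 and new weight at least
$$\frac U4-J\cdot\frac{U}{M^3a}=\frac U8.$$
All costs in this instance are at most 1 and lie in $[\frac1{M^5a},\frac Ma]$. So Lemma 1 gives
$$c(A_t)+c'(C_t)\le8,\qquad w'(A_t,C_t)\ge\alpha U/8.$$

It follows that $\sum_{v\in C_t}g(v)\ge\alpha U/8$. The vertices left out of the groups contribute at most $\alpha U/16$, and there are at most $\log_M(2n)+2\le L$ groups. Hence $\sum_{v\in B_t}g(v)\ge\Gamma$. In particular $B_t$ is nonempty, so there are at most $n$ rounds.

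The values of $g$ on $B_t$ differ by a factor of at most $M$. Scaling them down by a common factor gives numbers $\bar g(v)$ with
$$\sum_{v\in B_t}\bar g(v)=\Gamma,\qquad \bar g(v)\le w'(A_t,v),\qquad \bar g(v)\le\frac{M\Gamma}{|B_t|}.\tag{4}$$
When the loop ends, $D$ is the disjoint union of the sets $B_t$. Bounding the cost of the last one separately, we get
$$|D|\ge J,\qquad c'(D)\le\frac J{M^3a}+8\le9.\tag{5}$$

**Step 5.** Let $F=\max\{f(A):c(A)\le1\}$. To bound $F$ from below, we average the sets $A_t$, giving little weight to the rounds in which $B_t$ is small. Let $\hat A$ contain each $u\in X$ independently with probability
$$x_u=\sum_{t:\,u\in A_t}\frac{|B_t|}{|D|}\le1.$$
Then $\mathrm E[c(\hat A)]\le8$. For $v\in B_t$ put $\mu_v=|B_t|\,\bar g(v)/|D|$. By (1), (4) and (5),
$$\mathrm E[w'(\hat A,v)]\ge \mu_v,\qquad \mu_v\le\frac{M\Gamma}J=\frac{8\Gamma}{M^2a}\le h',\qquad\sum_{v\in D}\mu_v=\Gamma.$$

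No edge is heavy, so $w'(\hat A,v)/h'$ is a sum of independent variables $Z_u\in[0,1]$. Since $\min\{1,\sum_uZ_u\}\ge1-\prod_u(1-Z_u)$, we obtain
$$\mathrm E\bigl[\min\{h',w'(\hat A,v)\}\bigr]\ge h'\bigl(1-e^{-\mu_v/h'}\bigr)\ge \mu_v/2.$$
Thus $\mathrm E[f(\hat A)]\ge\Gamma/2$.

Next-fit packing splits $\hat A$ into at most $2c(\hat A)+1$ sets of cost at most 1. As $f$ is subadditive, $f(\hat A)\le(2c(\hat A)+1)F$. Taking expectations gives $F\ge\Gamma/34$. The set $A$ found in step 5 therefore has
$$f(A)\ge(1-1/e)\,\Gamma/34\ge18\lambda.$$

**Step 6.** By (5),
$$\sum_{v\in Y'}\varphi_A(v)\ge\sum_{v\in D}\varphi_A(v)\ge\pi\bigl(f(A)-\lambda c'(D)\bigr)\ge9\pi\lambda.$$
So (3) gives $\sum_{v\in Y}\varphi_A(v)\ge\lambda$. The function $\varphi_A$ vanishes outside $Y^+$, and hence $w(A,Y^+)\ge\lambda$. This settles the case $c(Y^+)\le1$. In the other case, $w(A,B)\ge\lambda c(B)\ge\lambda$. In both cases the pair costs at most 3. □

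### 2.3 Quadratic Knapsack Reduces to Densest k-Subgraph

We will need Quadratic Knapsack with two constraints, and we treat any fixed number $q$ of them. The input has nonnegative cost functions $c^1,\dots,c^q$, each with its own budget. We seek a set $S$ within all budgets that maximizes $w(S)$.

**Theorem 1.** *Suppose Densest $k$-Subgraph has an $\alpha(n)$-approximation algorithm. For fixed $q$ and $\epsilon>0$, Quadratic Knapsack with $q$ constraints has a randomized $\Omega(\alpha(n^{1+\epsilon}))$-approximation algorithm.*

*Proof.* Delete every vertex that exceeds a budget by itself. Constraints with budget zero can now be dropped, and we scale the other budgets to 1.

**Big vertices.** Call $v$ *big* if $c^j_v>1/2$ for some $j$. An optimal solution contains at most $q$ big vertices. If the edges at these vertices carry half of its weight, it contains a star of weight at least $\mathrm{OPT}/(2q)$.

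Guess the center of this star, and discard the vertices that do not fit together with it. Choosing the leaves is a linear knapsack problem with $q$ constraints. A basic optimal solution of its linear relaxation has at most $q$ fractional variables. Either its integral part or one of the fractional vertices gives a $1/(q+1)$-approximation. So in this case we find a solution of weight $\Omega(\mathrm{OPT})$.

In the remaining case, delete the big vertices. A feasible set $S^*$ with $w(S^*)\ge\mathrm{OPT}/2$ survives.

**One relaxed constraint.** Put $c_v=1/n+\sum_jc^j_v$. Then $1/n\le c_v\le q+1$ and $c(S^*)\le q+1$. It suffices to find a set $S$ with
$$c(S)=O(1),\qquad w(S)=\Omega(\alpha)\,w(S^*).\tag{6}$$
Indeed, split such a set by next-fit into groups that cost at most $1/2$ under every $c^j$. Any two consecutive groups together have $c$-cost above $1/2$, so there are $O(1)$ groups. The union of any two groups is feasible, and every edge inside $S$ lies in such a union. The best union therefore has weight $\Omega(w(S))$.

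**A uniform instance.** Guess $W$ with $W\le w(S^*)\le2W$. For $v\in S^*$ let $d(v)=w(S^*,v)$, which is at most $2W$. Removing the vertices with $d(v)<W/(2n)$ leaves a set $S'$ with $w(S')\ge W/2$.

Partition $S'$ into classes according to the two integers $\lfloor\log_Qc_v\rfloor$ and $\lfloor\log_Qd(v)\rfloor$. Each of $c_v$ and $d(v)$ varies by a factor $O(n)$ on $S'$. So there are at most $T$ classes, for a constant $T=T(q,\epsilon)$.

The sum of $w(A,B)$ over all ordered pairs of classes is $2w(S')\ge W$. Hence two classes $A^*$ and $B^*$, possibly equal, satisfy
$$w(A^*,B^*)\ge U:=W/T^2.$$
Name them so that $a:=|A^*|\le b:=|B^*|$. The values $d(v)$ sum to at most $4W$, and on $B^*$ they differ by a factor of at most $Q$. Since $Q\ge4T^2$ for large $n$, every $v\in B^*$ has
$$w(A^*,v)\le d(v)\le 4QW/b\le MU/b.$$

Guess $a$, $b$, and the values of $\lfloor\log_Qc_v\rfloor$ on $A^*$ and on $B^*$. Let $X$ and $Y$ be disjoint copies of the sets of all vertices with these two values. Join $u\in X$ to $v\in Y$ with weight $w_{uv}$.

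Guess $t_X\in[c(A^*),2c(A^*)]$, divide the costs on $X$ by $t_X$, and delete the vertices of $X$ that now cost more than 1. No vertex of $A^*$ is deleted, and the average cost on $A^*$ lies in $[\frac1{2a},\frac1a]$. So all costs on $X$ lie in $[\frac1{2Qa},\frac Qa]\subseteq[\frac1{Ma},\frac Ma]$. Treat $Y$ in the same way, with $t_Y\in[c(B^*),2c(B^*)]$.

The resulting instance satisfies (U1) and (U2). Let $(A,B)$ be the pair given by Lemma 2, and let $S$ be the set of the original vertices in $A\cup B$. Since $t_X,t_Y\le2(q+1)$, we have $c(S)\le16(q+1)$. Also $w(S)\ge w(A,B)/2=\Omega(\alpha U)$. This proves (6). □

### 2.4 From One Part to k Parts

Consider an instance of Quadratic Multiple Knapsack. As in [3], we use a configuration linear program. It has a variable $x_{i,S}\ge0$ for each part $i$ and each set $S$ with $c(S)\le s_i$:
$$\max\ \sum_{i,S}w(S)\,x_{i,S}\quad\text{s.t.}\quad\sum_Sx_{i,S}\le1\ \ \forall i,\qquad\sum_{i}\sum_{S\ni v}x_{i,S}\le1\ \ \forall v.\tag{LP}$$
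Its value is at least $\mathrm{OPT}$. The dual minimizes $\sum_iz_i+\sum_vp_v$ over $z,p\ge0$, subject to
$$z_i+p(S)\ge w(S)\qquad\text{whenever } c(S)\le s_i.\tag{7}$$

Let $\gamma=\Omega(\alpha)$ be the ratio of Theorem 1 for $q=2$. The next lemma follows the usual method of approximate separation (see [3,5]).

**Lemma 3.** *In randomized polynomial time we can find a solution of (LP) with polynomial support and value at least $\gamma\cdot\mathrm{OPT}/6$.*

*Proof.* Guess $W$ with $W\le\mathrm{OPT}\le2W$, and put $\theta=\gamma W/3$. Let $(z,p)\ge0$ have dual objective at most $\theta$. We show how to find a violated constraint (7).

For each part $i$ and each number $P=2^jp_v$, where $v\in V$ and $0\le j\le\lceil\log_2n\rceil$, apply Theorem 1 with the constraints $c(S)\le s_i$ and $p(S)\le P$. Suppose that no output violates (7).

Take any $i$ and any nonempty $S$ with $c(S)\le s_i$. One of the numbers tried satisfies $p(S)\le P\le2p(S)$. The corresponding output $S'$ gives
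$$\gamma\,w(S)\le w(S')\le z_i+p(S')\le z_i+2p(S).$$
So $(2/\gamma)(z,p)$ is dual feasible, with objective at most $2W/3<\mathrm{OPT}$. This contradicts weak duality.

We thus have a separation oracle for the dual with the added constraint that its objective be at most $\theta$. This system is infeasible. The ellipsoid method [7] finds polynomially many constraints (7) that already make it infeasible. By duality, (LP) restricted to the corresponding variables has value greater than $\theta\ge\gamma\cdot\mathrm{OPT}/6$. We solve this restricted program. □

We round by a random order, in the spirit of Kleinberg and Tardos [10].

**Algorithm 2.2.** (Algorithm $\mathcal P$ for Quadratic Multiple Knapsack)

1. Compute $x$ by Lemma 3.
2. Independently for each $i$, let $S_i=S$ with probability $x_{i,S}$, and let $S_i=\emptyset$ with the remaining probability. Draw independent uniform times $t_i\in[0,1]$.
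3. Give each vertex $v\in\bigcup_iS_i$ to the part $i$ with the smallest time among those with $v\in S_i$.

**Theorem 2.** *Suppose Densest $k$-Subgraph has an $\alpha(n)$-approximation algorithm. For every fixed $\epsilon>0$, Quadratic Multiple Knapsack, and hence capacitated Max $k$-Uncut, has a randomized $\Omega(\alpha(n^{1+\epsilon}))$-approximation algorithm.*

*Proof.* Part $i$ receives a subset of $S_i$, so the output of Algorithm $\mathcal P$ is feasible.

Condition on $S_i=S$ and $t_i=t$, and let $uv$ be an edge inside $S$. For $j\ne i$, let $y_j$ be the probability that $S_j$ meets $\{u,v\}$. The vertex constraints of (LP) give $\sum_{j\ne i}y_j\le2$. Part $i$ receives both $u$ and $v$ with probability
$$\prod_{j\ne i}(1-ty_j)\ge\prod_{j\ne i}(1-t)^{y_j}\ge(1-t)^2.$$
The integral of $(1-t)^2$ over $[0,1]$ is $1/3$. So the expected value of the output is at least $\gamma\cdot\mathrm{OPT}/18$.

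The value never exceeds $\mathrm{OPT}$, so it is at least $\gamma\cdot\mathrm{OPT}/36$ with probability at least $\gamma/36$. It remains to repeat steps 2 and 3 $O(1/\gamma)$ times, which is polynomial in $n$. □

Applying Theorem 2 to the algorithm of [1], with smaller values of $\epsilon$ in both, gives an unconditional result.

**Corollary 1.** *For every fixed $\epsilon>0$, capacitated Max $k$-Uncut, Quadratic Knapsack and Quadratic Multiple Knapsack, all with nonnegative weights, have randomized $\Omega(n^{-1/4-\epsilon})$-approximation algorithms.*

## 3 Approximation Hardness

### 3.1 Arbitrary Part Sizes

Define the *approximation exponent* of a problem as the infimum of all $\eta\ge0$ for which it has a randomized polynomial-time $\Omega(n^{-\eta})$-approximation algorithm.

**Corollary 2.** *Densest $k$-Subgraph, capacitated Max $k$-Uncut, Quadratic Knapsack and Quadratic Multiple Knapsack have the same approximation exponent. If one of them has a randomized constant-factor approximation algorithm, then all of them do.*

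*Proof.* Densest $k$-Subgraph is capacitated Max $k$-Uncut with sizes $(r,1,\dots,1)$, and it is Quadratic Knapsack with unit costs. Both of these are special cases of Quadratic Multiple Knapsack on the same graph. Theorem 2, applied for every $\epsilon>0$, gives the other direction. □

By [17], Max $k$-Uncut can be added to this list.

### 3.2 Equal Part Sizes

The sizes $(r,1,\dots,1)$ force a solution to rely on a single dense set. With equal sizes, many mediocre parts may be worth more than one good part. Following [3], we therefore overlay random copies of the input, so that every part can hold a copy of the good set. We show that $n^{2+\epsilon}$ vertices leave enough room to do so with a constant loss.

Fix $\epsilon\in(0,1]$ and an algorithm for balanced Max $k$-Uncut with ratio $\beta(\cdot)$. Put $C=12/\epsilon$ and $\beta=\beta(n^{2+\epsilon})$, and again assume that $n$ is large. The *density* of a nonempty set $S$ is $w(S)/|S|$. Let $\rho$ be the largest density of a set of at most $r$ vertices.

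**Algorithm 3.1.** (Algorithm $\mathcal D$ for finding a small dense set)

1. For each $s=2,\dots,r$, carry out steps 2–4.
2. Put $k=\lfloor n^{2+\epsilon}/s\rfloor$ and $N=ks$. Choose independent uniformly random maps $f_1,\dots,f_k:V\to[N]$.
3. Build a graph $H$ on $[N]$. For each $j$ and each edge $uv$ with $f_j(u)\ne f_j(v)$, add $w_{uv}$ to the weight of the edge $f_j(u)f_j(v)$.
4. Run the algorithm for balanced Max $k$-Uncut on $H$. For each part $T$ and each $j$, record the set $f_j^{-1}(T)$ if it has between 2 and $Cr$ vertices.
5. Return a recorded set of largest density.

**Lemma 4.** *If $\rho>0$, then with probability at least $1/20$, Algorithm $\mathcal D$ returns a set of at most $Cr$ vertices with density at least $\beta\rho/(16C)$.*

*Proof.* Let $S^*$ attain $\rho$, and consider the iteration with $s=|S^*|$.

**The graph $H$ has a good partition.** The $N$ points $f_j(v)$, for $j\le k$ and $v\in S^*$, are independent and uniform in $[N]$. Call one of them *alone* if it differs from all the others. Two given points are both alone with probability
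$$(1-1/N)(1-2/N)^{N-2}\ge(1-1/N)e^{-2}\ge1/8.$$
Put into part $j$ the points $f_j(v)$, $v\in S^*$, that are alone. Then fill the parts up to size $s$.

The copies of edges of $S^*$ have total weight $k\,w(S^*)$, and in expectation at least $1/8$ of this weight has both endpoints alone. Therefore, with probability at least $1/16$, the optimum on $H$ is at least $k\,w(S^*)/16$.

**No part can draw on too many copies.** For $T\subseteq[N]$ with $|T|=s$, let $I_j=|f_j^{-1}(T)|$ if this number is at least 2, and let $I_j=0$ otherwise. Put $I(T)=\sum_jI_j$.

The size of $f_j^{-1}(T)$ is binomial with mean $\mu=ns/N$, so it equals $i$ with probability at most $\mu^i/i!$. Put $z=\sqrt N/n$. For large $n$ we have $z\ge n^{\epsilon/3}$ and $z\mu=s/\sqrt N\le1$. Hence
$$\mathrm E[z^{I_j}]\le1+\sum_{i\ge2}\frac{(z\mu)^i}{i!}\le1+\frac{s^2}N.$$
By independence, $\mathrm E[z^{I(T)}]\le e^{ks^2/N}=e^s$. Markov's inequality and a union bound over at most $N^s$ sets give
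$$\Pr[\text{some }T\text{ has }I(T)>Cs]\le(eNz^{-C})^s\le(e/n)^s=o(1).$$

With probability at least $1/20$, both good events hold. Then some part $T$ of the computed partition has weight at least $\beta\,w(S^*)/16$ in $H$. This weight is at most $\sum_jw(f_j^{-1}(T))$. Only sets with at least two vertices contribute to the sum, and their sizes add up to at most $Cs$. One of them therefore has density at least $\beta\,w(S^*)/(16Cs)=\beta\rho/(16C)$, and it is recorded. □

**Theorem 3.** *Suppose balanced Max $k$-Uncut has a $\beta(n)$-approximation algorithm. For every fixed $\epsilon>0$, Densest $k$-Subgraph has a randomized $\Omega(\beta(n^{2+\epsilon}))$-approximation algorithm.*

*Proof.* We accumulate small dense sets in the standard way (see [9]). Start with $S=\emptyset$. While $|S|<r$ and an edge of positive weight remains, apply Lemma 4, with repetition, to the current graph. Add the set $S_t$ found to $S$, and delete the edges inside $S_t$. Every round deletes an edge, and at the end $|S|\le(C+1)r$. Below, $w(S)$ refers to the original graph.

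Fix an optimal solution. If at least half of its weight has been deleted at the end, then $w(S)\ge\mathrm{OPT}/2$. Otherwise every round had $\rho\ge\mathrm{OPT}/(2r)$, and the loop ended with $\sum_t|S_t|\ge r$. Different rounds delete different edges, so
$$w(S)\ge\frac{\beta}{16C}\cdot\frac{\mathrm{OPT}}{2r}\cdot r=\frac{\beta\cdot\mathrm{OPT}}{32C}.$$

If $|S|\le r$, add arbitrary vertices to reach size $r$. Otherwise repeatedly remove a vertex of least weighted degree in the induced subgraph, until $r$ vertices remain. A removal from $m$ vertices keeps at least a fraction $1-2/m$ of the weight. In total we keep at least the fraction
$$\frac{r(r-1)}{|S|(|S|-1)}\ge\frac1{2(C+1)^2},$$
where we used $r\ge2$. □

By Theorems 2 and 3, balanced Max $k$-Uncut has a randomized constant-factor approximation algorithm if and only if Densest $k$-Subgraph has one. Its approximation exponent is at most that of Densest $k$-Subgraph, and at least half of it. We do not know whether these two exponents are equal.

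### 3.3 An Almost-Polynomial Hardness Factor

Manurangsi [12] proved that, for some constant $c_0>0$, a polynomial-time algorithm for Densest $k$-Subgraph with ratio better than $n^{-1/(\log\log n)^{c_0}}$ would refute the Exponential Time Hypothesis. By the same reduction, a randomized algorithm would refute the randomized version of the hypothesis.

**Corollary 3.** *Assume the randomized Exponential Time Hypothesis. For some constant $c>0$, balanced Max $k$-Uncut has no polynomial-time approximation algorithm with ratio $n^{-1/(\log\log n)^c}$.*

*Proof.* Take $c=c_0+1$. This ratio is nonincreasing for large $n$. Given such an algorithm, Theorem 3 with $\epsilon=1$ yields the ratio $\Omega(n^{-3/(\log\log n)^{c_0+1}})$ for Densest $k$-Subgraph. For large $n$ this exceeds $n^{-1/(\log\log n)^{c_0}}$. □
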